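\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\LARGE\bf A Short Algebraic Proof of the Robust Strictly Positive
Real Synthesis Theorem for Polynomial Segments\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm
\noindent Abstract\quad Yu and Wang's theorem states that two monic real
Hurwitz polynomials $a(s)$ and $b(s)$ of degree $n$ admit a polynomial
$c(s)$ of degree $n$ making $c/a$ and $c/b$ strictly positive real exactly
when the segment joining them is Hurwitz stable. This note gives a short
direct proof. The numerator is obtained from one scalar spectral
factorization and one homogeneous linear system with more unknowns than
equations.

\medskip
\noindent Keywords\quad Strict Positive Realness, Robust Synthesis,
Polynomial Segment, Spectral Factorization, Rational Interpolation

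\section{Introduction}

Many stability and convergence criteria in nonlinear and adaptive control
require a transfer function to be strictly positive real (SPR). When the
denominator is uncertain, one numerator has to serve a whole family of
denominators \cite{DB87,ADK90}. For a segment, the question is the following.

\medskip
\textit{If every convex combination of two monic polynomials $a(s)$ and
$b(s)$ of degree $n$ is Hurwitz stable, can a single polynomial $c(s)$ of
degree $n$ make both $c/a$ and $c/b$ SPR?}
\medskip

The difficulty lies in the degree of $c$. Anderson et al.\ \cite{ADK90}
characterized the convex families for which a rational $c$ exists, and treated
polynomial $c$ in low degrees. Mosquera and P\'erez \cite{MP97,MP01}
approached the problem for two polynomials algebraically. For ellipsoidal
families, Bianchini, Tesi and Vicino \cite{BTV01} obtained a rational $c$ by
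polynomial factorization. For monic interval families, a recent preprint
\cite{XDJ27} shows that stability guarantees a numerator of degree $n$ only
for $n\le 9$.

The affirmative answer for segments of every degree is due to Yu and Wang
\cite{YW02}; see also \cite{YWA04}. Their argument studies $n-2$ ellipses
in coefficient space for each endpoint, together with their common tangent
hyperplanes, and it rests on long calculations. Xiong et al.\ \cite{XXJ26}
recently gave a second proof, by contradiction. They use convex separation
and Carath\'eodory's theorem to extract a finite certificate at the first
parameter where synthesis fails. They then control the zeros of a limiting
numerator by the maximum modulus principle, convert vanishing moments into a
bound on the degree of a greatest common divisor, and exclude four cases.

The proof given here is direct and treats all degrees alike. Let $D$ be the
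odd part of $a(-s)b(s)$. After common factors of $a$ and $b$ are cancelled,
the numerator is
\[
c=a+N\,\frac{Pb-Qa}{D},
\]
where $N$ is a large constant and $P,Q$ are even polynomials, nonnegative on
the imaginary axis and of degree less than $\deg D$. They must be chosen so
that $D$ divides $Pb-Qa$. The main point is to build $P$ and $Q$ from squared
moduli of two polynomials $p$ and $q$. Nonnegativity is then automatic,
divisibility follows from a \emph{linear} condition on $(p,q)$, and a count
of dimensions gives exactly the required degree. The ingredients are
elementary and are all proved below. Their sources are listed in Remark~3.

\section{Main Results}

All polynomials have real coefficients. For $n\ge1$, $H^n$ denotes the set of
polynomials of degree $n$ whose zeros lie in $\re s<0$. The words \emph{on
the axis} mean at the points $s=j\omega$, $\omega\in\mathbb R$. Put
$f^*(s)=f(-s)$. On the axis, $f^*$ is the complex conjugate of $f$, even
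polynomials are real, and odd polynomials are purely imaginary.

\medskip\noindent
{\bf Definition 1} \cite{YW02}\ \ A ratio $c/a$ of polynomials is SPR if
$\deg c=\deg a=n$, $a\in H^n$, and $\re(c/a)>0$ on the axis.
\medskip

The last condition is equivalent to $\re(ca^*)>0$ on the axis. We shall also
use scalar spectral factorization.

\medskip\noindent
{\bf Property 1}\ \ An even polynomial $G$ that is positive on the axis
equals $uu^*$ for some polynomial $u$.
\medskip

Indeed, the zeros of $G$ avoid the axis and are symmetric, with
multiplicities, under $s\mapsto -s$ and $s\mapsto\bar s$. Those in $\re s<0$
are therefore the zeros of a monic real polynomial $v$, and $G=\gamma vv^*$
for a constant $\gamma$. Evaluation at $0$ gives $\gamma>0$. Take
$u=\sqrt\gamma\,v$.

\medskip\noindent
{\bf Theorem 1} (Yu and Wang \cite{YW02})\ \ Let $a,b\in H^n$ be monic. There
is a polynomial $c$ for which $c/a$ and $c/b$ are both SPR if and only if
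\begin{equation}\label{seg}
a_\lambda:=(1-\lambda)a+\lambda b\in H^n\qquad\text{for all }\lambda\in[0,1].
\end{equation}

For necessity, suppose that $\re(ca^*)$ and $\re(cb^*)$ are positive on the
axis. Then so is $\re(ca_\lambda^*)$, and hence no $a_\lambda$ has a zero on
the axis. The $a_\lambda$ are monic of degree $n$, so their zeros move
continuously with $\lambda$. Since $a_0\in H^n$, (\ref{seg}) follows.

For sufficiency, assume (\ref{seg}). If $a=b$, take $c=a$. Otherwise let $g$
be the monic greatest common divisor of $a$ and $b$. The segment joining
$a/g$ and $b/g$ is stable, and a numerator for this pair, multiplied by $g$,
is a numerator for $a$ and $b$. So \emph{we assume in Lemmas 1--4 that
(\ref{seg}) holds and that $a$ and $b$ are coprime.} Write
\begin{equation}\label{split}
a^*b=E+D,\qquad ab^*=E-D,\qquad E\text{ even},\quad D\text{ odd}.
\end{equation}
The polynomial $a^*$ is coprime to $b^*$, and it is coprime to $a$ because
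$a\in H^n$. Since $2D=a^*b-ab^*$, it follows that
\begin{equation}\label{cop}
a^*\text{ and }D\text{ are coprime.}
\end{equation}
In particular $D\ne0$, so $\deg D=2k+1$ for some $k\ge0$. All congruences
below are modulo $D$. They are preserved by $*$, because $D^*=-D$.

\medskip\noindent
{\bf Lemma 1}\ \ Let $F$ be an even polynomial that is nonnegative on the
axis and vanishes there only at zeros of $D$. Then $E+MF>0$ on the axis for
some constant $M>0$.

\medskip\noindent
{\bf Proof}\ \ The set $K=\{\omega\in\mathbb R: E(j\omega)\le0\}$ is compact,
since $E(j\omega)$ has leading term $\omega^{2n}$. Suppose that
$D(j\omega)=0$ for some $\omega\in K$. At $j\omega$ we then have
$b/a=E/|a|^2=-t$ with $t\ge0$, so $(ta+b)/(1+t)$ vanishes there, contrary to
(\ref{seg}). Thus $F(j\omega)>0$ on $K$, and by compactness a large $M$ gives
the inequality on $K$. Outside $K$ it holds for every $M>0$. \hfill$\square$

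\medskip\noindent
{\bf Lemma 2}\ \ There are a polynomial $u$ and a constant $\varepsilon>0$
such that
\begin{equation}\label{fac}
a^*b\equiv uu^*+\varepsilon aa^*.
\end{equation}

\noindent
{\bf Proof}\ \ By Lemma 1, $G=E+MDD^*$ is positive on the axis for some
$M>0$. There the continuous positive function $G/|a|^2$ is at least
$E/|a|^2$, which tends to $1$ as $|\omega|\to\infty$. Its infimum is
therefore positive. Take $\varepsilon>0$ smaller than this infimum.
Property~1 gives $G-\varepsilon aa^*=uu^*$, and $G\equiv E\equiv a^*b$.
\hfill$\square$

\medskip\noindent
{\bf Lemma 3}\ \ For any polynomial $u$, there are polynomials $p,q$ of
degree at most $k$ such that
\begin{equation}\label{lin}
up\equiv aq
\end{equation}
and every common zero of $p$ and $q$ is a zero of $D$.

\medskip\noindent
{\bf Proof}\ \ The remainder of $up-aq$ on division by $D$ has $2k+1$
coefficients. So (\ref{lin}) is a system of $2k+1$ homogeneous linear
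equations in the $2k+2$ coefficients of $p$ and $q$, and it has a solution
$(p,q)\ne(0,0)$. Choose one with $\max(\deg p,\deg q)$ least. An irreducible
real polynomial dividing $p$ and $q$ but not $D$ could be cancelled from
(\ref{lin}), giving a solution of smaller degree. Hence there is no such
factor. \hfill$\square$

\medskip\noindent
{\bf Lemma 4}\ \ Let $P,Q$ be even polynomials of degree at most $2k$ with
$Pb\equiv Qa$. Then the polynomial $h=(Pb-Qa)/D$ has degree at most $n-1$,
and
\[
\re(ha^*)=P,\qquad \re(hb^*)=Q\qquad\text{on the axis.}
\]

\noindent
{\bf Proof}\ \ We have $\deg h\le 2k+n-(2k+1)=n-1$. By (\ref{split}),
\[
ha^*-P=\frac{PE-Qaa^*}{D},\qquad hb^*-Q=\frac{Pbb^*-QE}{D}.
\]
Each fraction has an even numerator and an odd denominator. The two
polynomials on the left are therefore odd, and so have real part zero on the
axis. \hfill$\square$

\medskip\noindent
{\bf Proof of sufficiency in Theorem 1}\ \ Take $u,\varepsilon$ from Lemma 2
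and $p,q$ from Lemma 3, and put
\[
P=pp^*,\qquad Q=qq^*+\varepsilon pp^*.
\]
These polynomials are even and have degree at most $2k$. By (\ref{fac}) and
then (\ref{lin}),
\begin{align*}
a^*(Pb-Qa)&\equiv pp^*(uu^*+\varepsilon aa^*)-(qq^*+\varepsilon pp^*)aa^*\\
&=(up)(up)^*-(aq)(aq)^*\equiv0 .
\end{align*}
By (\ref{cop}) we get $Pb\equiv Qa$. Let $h$ be the polynomial of Lemma 4.

On the axis, $Q=|q|^2+\varepsilon|p|^2$ is nonnegative, and by Lemma 3 it
vanishes only at zeros of $D$. Lemma 1 gives $N>0$ with $E+NQ>0$ on the axis.
The polynomial
\[
c=a+Nh
\]
is monic of degree $n$, and on the axis
\[
\re(ca^*)=|a|^2+N|p|^2>0,\qquad \re(cb^*)=E+NQ>0 .
\]
Thus $c/a$ and $c/b$ are SPR. \hfill$\square$

\medskip\noindent
{\bf Remark 1}\ \ Since $\re(ca_\lambda^*)$ is affine in $\lambda$, the same
$c$ makes $c/a_\lambda$ SPR for every $\lambda\in[0,1]$. The theorem also
holds for $a,b$ with arbitrary positive leading coefficients, because
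rescaling $a$ and $b$ by positive constants affects neither (\ref{seg}) nor
the SPR property.

\medskip\noindent
{\bf Remark 2}\ \ For a small illustration, let $a=s^2+s+1$ and $b=s^2+s+9$.
Then $E=s^4+9s^2+9$, $D=-8s$ and $k=0$. The choice $c=a$ fails, since
$E(2j)=-11$. Up to a common scale, $P=1$ and $Q=9$, which gives $h=s+1$. With
$N=2$ we obtain $c=s^2+3s+3$, and on the axis
\[
\re(ca^*)=\omega^4-\omega^2+3>0,\qquad \re(cb^*)=\omega^4-9\omega^2+27>0 .
\]

\noindent
{\bf Remark 3}\ \ The individual devices are not new.
\begin{itemize}
\item The congruence $Pb\equiv Qa$ is the linearized form of the requirement
that $Q/P$ interpolate $b/a$ at the zeros of $D$. To my recollection, the
reduction of the two-polynomial problem to interpolation by a function
positive on the axis is due to Mosquera and P\'erez \cite{MP97,MP01}.
Lemma 4 should be regarded as a form of that reduction.
\item Lemma 2 makes an interpolant positive by adding a large multiple of a
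nonnegative polynomial that vanishes at the nodes. This device is used by
Alpay and Lewkowicz \cite{AL12}.
\item Lemma 3 is the classical dimension count of Cauchy--Pad\'e
interpolation, or Thue's lemma for polynomials. Its use on a factor $u$ is
analogous to the proof of Fermat's two-square theorem by Thue's lemma.
\item Passing from a numerator of lower degree to one of degree $n$ by a
perturbation is also the last step of \cite{YW02}. A denominator serves as
the perturbation in \cite[Lemma 2.5]{XDJ27}. The necessity argument is the
standard one, as in \cite{XXJ26}.
\end{itemize}
The contribution of this note is the combination of Lemmas 2 and 3, which
yields nonnegative $P$ and $Q$ of degree less than $\deg D$, and hence a
numerator of degree $n$.

\section{Conclusions}

A stable segment of monic real polynomials of degree $n$ has a common monic
SPR numerator of degree $n$, and this can be proved by spectral factorization
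and linear algebra. Stability of the segment keeps $b/a$ off the negative
real axis at every frequency, and the degree bound comes from the inequality
$2k+2>2k+1$. The proof needs no separation theorem, no analytic theory of
positive real functions, and no separate treatment of parities or multiple
zeros.

\end{document}
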